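\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{crly}[lemma]{Corollary}
\newtheorem{prop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{npf}[lemma]{Proof}
\numberwithin{table}{section}

\newcommand{\HH}{\mathcal H}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\Ss}{\mathcal S}
\newcommand{\lo}{\underline{\mathrm{val}}}
\newcommand{\up}{\overline{\mathrm{val}}}
\newcommand{\topic}[1]{\par\smallskip\emph{#1.}}
\newcommand{\claim}[2]{\par\smallskip\emph{Claim #1: #2}}

\begin{document}

\title[Two Rounds of Delay Emulate Private States]{Two Rounds of Delay Emulate Private States\\ in Zero-Sum Games without Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies two-player zero-sum extensive-form games with finite choice sets, infinite horizon, bounded Borel utilities, mixed strategies, and arbitrary information sets. It starts from any game in which each player controls a private state with rational transition probabilities, the players interact only through public signals, and utilities depend only on those signals. Such a game is translated into a chance-free game in which every move is known to everyone two rounds later, and in which each player is a team of at most three agents with perfect recall. The translation preserves the lower and upper values. Conversely, every game whose moves become commonly known within a finite time is translated into a game with private states. It follows that, even with two-round delay, a finite-state win--lose--draw game can fail to have a value, and no algorithm approximates the values of finite-state win--lose games. In contrast, every Borel win--lose game whose moves become commonly known has a value, with no assumption about recall.
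\end{abstract}

\maketitle

\section{Introduction}

\subsection{A question about information sets}

Streufert 2020 (henceforth ``SG'') gathers extensive-form games of many styles into one category, $\mathbf{NCG}$. It proposes to find out which concepts and results survive translation between styles. The games of $\mathbf{NCG}$ may have an infinite horizon, and their information sets are unrestricted. The second freedom is hard to give up, because a morphism may merge several players into one, and a merged player rarely has perfect recall.

The main existence theorems for infinite horizons belong to narrower styles. A zero-sum game with finite choice sets and bounded Borel utilities has a value if it has perfect information (Martin 1975), or if its players move simultaneously and see all earlier moves (Martin 1998). A Borel win--lose game has a value if its players alternate, have perfect recall, and eventually observe each move (Shmaya 2011). Meanwhile, the familiar games without a value, such as naming the larger integer, rely on a move that stays hidden forever. All this suggests that delays are harmless and that only permanent secrets cause trouble.

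This paper asks whether that principle extends to $\mathbf{NCG}$. For the existence of a value in win--lose games, it does. Otherwise it fails, because a team can use a delay of two rounds to keep a secret forever and to be bound by it.

\subsection{Three styles}

Three classes of two-player zero-sum games are compared. Section 2 gives the definitions.

\topic{Style 1} A game is \emph{eventually monitored} if, for each $\ell$, all but finitely many information sets reveal the first $\ell$ moves. Nothing else is assumed about recall or timing.

\topic{Style 2} A game has \emph{two-round delay} if it is played in rounds and whoever moves in round $n$ knows rounds $1,\dots,n-2$. A special case is a \emph{relay game}. There player 1 has perfect information, and player 2 sees everything except the preceding round. Thus player 2 is a team of two agents with perfect recall, one for the odd rounds and one for the even rounds.

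\topic{Style 3} In a \emph{private-state game}, each player has perfect recall and controls a random state which the opponent may never learn. The players interact through public signals, and these signals determine the utilities. Examples are recursive games with incomplete information on one side, and partially observed decision problems with a terminal reward.

\subsection{Summary and Motivation}

\topic{Translating Secrets into Delays} Theorem \ref{main} is the main result. It translates each private-state game into a chance-free game with two-round delay. Strategies are translated in both directions without lowering what they guarantee, so the lower and upper values are preserved. Proposition \ref{converse} is an easy converse. Hence the three styles are equivalent (Corollary \ref{equiv}). In particular, every pattern of eventual monitoring reduces to a delay of two rounds, provided that action sets may grow over time.

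The idea is as follows. A team holds a secret as the sum of the four entries of a random $2\times2$ matrix over a finite group. The opponent asks one agent for a row, and then asks the other agent for a column. He sees three entries, which say nothing about the sum. The second agent does not know which row was requested, so any change to the matrix is exposed with probability at least $1/4$. The column sums then become the row sums of a fresh matrix, and the agents exchange roles. The secret is thus stored in answers that are never given. With one more device the team can run any controlled Markov process on it.

\topic{Existence of Values} Corollary \ref{novalue} gives a finite-state relay game without a value. Each of its finite plays is a win or a loss, and each infinite play is a draw. So a delay of two rounds cannot be added to the hypotheses of Martin's theorems once a player may be a team.

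\topic{Computation of Values} Corollary \ref{undec} concerns finite-state relay games which player 1 wins by reaching a target. These games have values, but no algorithm approximates them within $1/10$.

\topic{Ordinal Determinacy} Theorem \ref{winlose} shows that every eventually monitored Borel win--lose game has a value. This removes perfect recall and the fixed order of moves from Shmaya's theorem. In the terms of SG, a morphism which collapses the utilities monotonically to two levels always leads to a game with a value. By Corollary \ref{novalue}, two levels cannot be replaced by three.

\topic{Scope} Strategies are mixed, so the agents of a team share a random draw before play begins. Nothing is claimed about teams without such a draw, or about games which are not zero-sum.

\topic{Related Literature} The closest paper is Shmaya 2011, and the proof of Theorem \ref{winlose} follows its method. Arieli and Levy 2015 extend that paper to noisy monitoring. Gimbert, Renault, Sorin, Venel, and Zielonka 2016 obtain values under symmetric information, and give counterexamples in which information stays hidden. All three assume perfect recall. That private states can destroy a value is known from work such as Sorin 1984 and Rosenberg and Vieille 2000. That hidden information leads to undecidability is known from Peterson and Reif 1979, Condon and Lipton 1989, and Madani, Hanks, and Condon 2003. What is new here is that both phenomena occur when every move becomes public two rounds later.

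Delayed sharing within a team goes back to Witsenhausen 1971, and Varaiya and Walrand 1978 found that a delay of two behaves differently from a delay of one. Berwanger and van den Bogaard 2015 obtain positive algorithmic results for a different class of games with delays. Carminati et al.\ 2026 treat finite zero-sum games between teams. Proposition \ref{converse} is a version of the common-information method of Nayyar, Mahajan, and Teneketzis 2013.

Theorem \ref{main} borrows several ideas from cryptography. Ben-Or, Goldwasser, Kilian, and Wigderson 1988 showed that two separated agents can commit to a secret. Kent 1999 showed that a delay in communication suffices to sustain the commitment; see also Lunghi et al.\ 2015 and Fehr and Fillinger 2016. The error bounds in the last two papers grow with the number of rounds when the message length is fixed. The scheme here runs forever with a fixed message length, and relies on penalties, in the spirit of Aumann and Lindell 2010. The refreshing of shares comes from Ostrovsky and Yung 1991, the testing of overlapping views from Ishai, Kushilevitz, Ostrovsky, and Sahai 2007, and the masked tables from Ishai et al.\ 2013. The notion of emulation adapts the usual simulation-based definition of security.

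\subsection{Organization}

Section 2 defines the three styles and the notion of translation. Section 3 builds the translation. Section 4 treats values. Appendix A proves Theorem \ref{main}, and Appendix B proves Theorem \ref{winlose}.

\section{Preliminaries}

\subsection{Forms and games}

A \emph{form} (SG Section 2) consists of a rooted tree, a partition $\HH$ of its decision nodes into information sets, and an assignment of each information set to a player. Each $H\in\HH$ has a set $F(H)$ of choices, which label the immediate successors of every node in $H$.\footnote{SG gives each information set its own choices. Below, an action offered at several information sets is understood to be relabeled accordingly.} There are no chance moves. The \emph{stage} $|t|$ of a node $t$ is its distance from the root.

Throughout, there are two players and each $F(H)$ is finite. The letters $i$ and $j$ denote distinct players, and $\HH_i$ is the collection of player $i$'s information sets. The space $\ZZ$ of plays and the spaces $\Ss_i=\prod_{H\in\HH_i}F(H)$ of pure strategies are compact and metrizable, and the play depends continuously on the pure strategies.

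A \emph{game} $\Gamma$ is a form together with a bounded Borel function $U{:}\,\ZZ\to\mathbb R$. The players' utilities are $U_1=U$ and $U_2=1-U$. The game is \emph{win--lose} iff $U$ is an indicator function. A \emph{strategy} of player $i$ is a Borel probability measure on $\Ss_i$, and $\Sigma_i$ is the set of these. Extend utilities to strategies by expectation, and define
\[
\lo\,\Gamma=\sup_{\sigma_1}\inf_{\sigma_2}U(\sigma_1,\sigma_2)
\quad\text{and}\quad
\up\,\Gamma=\inf_{\sigma_2}\sup_{\sigma_1}U(\sigma_1,\sigma_2).
\]
The game \emph{has a value} iff these are equal. A player is a \emph{team} of $r$ agents iff her information sets can be divided among $r$ agents who each have perfect recall.

\subsection{Monitoring and delay}

The \emph{anchor} of an information set is the latest node which weakly precedes all its members. A form is \emph{eventually monitored} iff each node is the anchor of only finitely many information sets. Since each stage has finitely many nodes, this agrees with Section 1.2. The forms in Shmaya's theorem have this property (Shmaya 2011, Lemma 4.1).

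Given stages $0=\ell_0<\ell_1<\cdots$, let \emph{round} $n$ consist of the moves at stages $\ell_{n-1},\dots,\ell_n-1$. A form has \emph{two-round delay} iff these stages can be chosen so that each information set lies within one round, and each information set in a round $n\ge2$ has its anchor at stage $\ell_{n-2}$ or later. Such a form is eventually monitored.

A \emph{relay game} is a game with two-round delay such that [a] player 1's information sets are singletons, and [b] two nodes of player 2 in round $n$ share an information set iff they have the same stage and their action sequences agree outside round $n-1$. A relay game is \emph{finite-state} iff its actions come from a finite alphabet, its infinite plays all have the same rational utility, and its remaining rules are given by a finite automaton. The automaton reads the actions and reports the mover, the feasible actions, the ends of rounds, the end of the play, and the rational utility of a finite play.

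\subsection{Private-state games}

A \emph{private-state game} $\Delta$ has periods $m=1,2,\dots$. Period $m$ has a fixed \emph{active} player, nonempty finite sets $B_m$, $\Omega_m$, $K_m$, and $O_m$, and a function $g_m$. Some elements of $O_m$ may be designated \emph{terminal}. Each player has a state, which initially lies in a one-point set.

In period $m$, the active player chooses an action $b\in B_m$, and then chance draws $\omega$ uniformly from $\Omega_m$. If her state is $k$, then her new state $k'\in K_m$ and the \emph{signal} $o_m\in O_m$ are
\[
(k',o_m)=g_m(o_1,\dots,o_{m-1};\,k,b,\omega).
\]
She observes $b$, $\omega$, and $k'$. Both players observe $o_m$, and neither forgets anything. The other player's state is unchanged. The game ends if $o_m$ is terminal. Player 1's utility is a bounded Borel function $u$ of the sequence of signals, and player 2's is $1-u$. Strategies and values are defined as before. Any rational transition probabilities can be written in this way.

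Player 1 is \emph{transparent} iff, in each of his periods, $\Omega_m$ and $K_m$ are singletons and the signal is his action. The game is \emph{stationary} iff [a] the players alternate, [b] $g_m$ depends on past signals only through the last one, [c] the data of a period $m\ge3$ depend only on the parity of $m$, and [d] $u$ is rational, is determined by the terminal signal if there is one, and is constant otherwise.

\subsection{Emulation}

Let $\Gamma$ and $\Gamma'$ be games or private-state games. Say that $\Gamma'$ \emph{emulates} $\Gamma$ iff there are maps $\varphi_i{:}\,\Sigma_i\to\Sigma_i'$ and $\psi_i{:}\,\Sigma_i'\to\Sigma_i$ such that, for both $i$,
\begin{equation*}
(\forall\sigma_i'\in\Sigma_i',\ \sigma_j\in\Sigma_j)\quad
U_i'(\sigma_i',\varphi_j(\sigma_j))\le U_i(\psi_i(\sigma_i'),\sigma_j). \tag*{[E]}
\end{equation*}
Thus whatever a player can gain against a translated strategy, she could have gained against the original.

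\begin{lemma}\label{emul}
(a) Emulation is transitive. (b) If $\Gamma'$ emulates $\Gamma$, then $\lo\,\Gamma'=\lo\,\Gamma$ and $\up\,\Gamma'=\up\,\Gamma$.
\end{lemma}

\begin{proof}
(a) Compose the maps. (b) Call $\inf_{\sigma_j}U_i(\sigma_i,\sigma_j)$ the guarantee of $\sigma_i$. Taking the infimum over $\sigma_j$ in [E] shows that $\psi_i$ does not lower guarantees. Since utilities sum to one, [E] also says $U_j'(\sigma_i',\varphi_j(\sigma_j))\ge U_j(\psi_i(\sigma_i'),\sigma_j)$. Taking the infimum over $\sigma_i'$ shows that $\varphi_j$ does not lower guarantees. So each player's supremal guarantee is the same in the two games. These suprema are $\lo$ and $1-\up$.
\end{proof}

\section{The Translation}

Fix a private-state game $\Delta$ with $0\le u\le1$. This section builds a game $\Gamma$ from it. Regard each set of states, actions, draws, or signals as a cyclic group. Products and sets of functions are added componentwise.

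\subsection{Blocks}

A \emph{rule} consists of finite abelian groups $G^-$, $G$, and $Q$, a homomorphism $L{:}\,G^-\to G$, a surjective homomorphism $M{:}\,G^-\to Q$, and two subsets $P_0$ and $P_1$ of $G$. A \emph{block} of player $i$ under this rule consists of three moves.
\begin{itemize}
\item[{[B1]}] Player $i$ announces $(q_0,q_1)\in Q^2$. The block \emph{publishes} $q_0+q_1$.
\item[{[B2]}] Player $j$ asks a question $v\in\{0,1\}$.
\item[{[B3]}] Player $i$ answers with $(x_0,x_1)\in(G^-)^2$ and $(y_0,y_1)\in G^2$.
\end{itemize}
Let $v^-$ and $(y_0^-,y_1^-)$ be the question and the second half of the answer in player $i$'s preceding block. The block \emph{passes} iff
\begin{gather*}
x_{v^-}=y^-_v, \tag*{[C1]}\\
M(x_0+x_1)=q_v,\ \text{and} \tag*{[C2]}\\
y_0+y_1-L(x_0+x_1)\in P_v. \tag*{[C3]}
\end{gather*}
Otherwise it \emph{fails}. The group $G^-$ will always be the group $G$ of the player's preceding block. In her first block, $G^-$ is trivial and [C1] is omitted.

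\subsection{Rules}

Each player has one block in every round, except that a transparent player 1 has no blocks at all. Period $m$ of $\Delta$ corresponds to rounds $6m-5,\dots,6m$.

Suppose the active player of period $m$ has blocks. Let $K$ be the set in which her state lies before the period. Write $B$, $\Omega$, $K'$, and $O$ for $B_m$, $\Omega_m$, $K_m$, and $O_m$. Write $g{:}\,(K\times B)\times\Omega\to K'\times O$ for $g_m$ at the signals produced so far. Define
\[
D=(K\times B)\times(K'\times O)^{(K\times B)\times\Omega}
\quad\text{and}\quad A=K\times B\times D\times D.
\]
A typical element of $A$ is written $(k,b,(\rho_0,\lambda_0),(\rho_1,\lambda_1))$. For $\rho\in K\times B$ and $\kappa\in\Omega$, define the \emph{key} $d(\rho,\kappa)\in D$ by
\[
d(\rho,\kappa)=(\rho,\lambda),\quad\text{where}\quad\lambda(w,\nu)=g(w-\rho,\ \nu+\kappa).
\]
Thus a key contains a table of $g$ with shifted arguments. The active player uses three special rules.

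\topic{Load (round $6m-4$)} Here $G^-=K$, $G=A$, $Q$ is trivial, and $L(k)=(k,0,0,0)$. Further,
\begin{align*}
P_0&=\{(0,\beta,d,0)\mid \beta\in B,\ d\text{ is a key}\}\ \text{and}\\
P_1&=\{(0,\beta,0,d)\mid \beta\in B,\ d\text{ is a key}\}.
\end{align*}
If $v$ is the question in this block, put $e=1-v$. At the end of this round, the opponent names some $\nu\in\Omega$.

\topic{Mask (round $6m-2$)} Here $G^-=G=A$, $L$ is the identity, $P_0=P_1=\{0\}$, and $Q=K\times B$. The map $M$ sends a typical element to $(k,b)+\rho_e$. Let $w$ be the published value.

\topic{Update (round $6m$)} Here $G^-=A$, $G=K'$, $Q=O$, and $P_0=P_1=\{0\}$. The pair $(L,M)$ sends a typical element to $\lambda_e(w,\nu)$. The published value is the signal $o_m$.

\smallskip
Every other block of either player is \emph{idle}: $G=G^-$, $L$ is the identity, $Q$ is trivial, and $P_0=P_1=\{0\}$. If the active player is a transparent player 1, he simply names the signal $o_m$ at the end of round $6m$.

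Each $L$ and $M$ above is a homomorphism, since evaluating a table at a fixed argument is additive. Each $M$ is surjective. The groups depend only on the round number. The maps and the sets $P_v$ of round $n$ depend only on rounds $1,\dots,n-2$.

\subsection{The game itself}

A round of $\Gamma$ consists of player 1's block (if any), then player 2's block, and then the naming of $\nu$ or $o_m$ (if any). At [B1] and [B3] in round $n$, the mover observes rounds $1,\dots,n-2$ and the earlier moves of the same block, and nothing else. All other moves are made with perfect information.

The play ends after the first round in which a block fails or a terminal signal is produced. If a block fails, the owner of the first failing block gets $-3$ and the opponent gets $4$. On every other play, $U$ is the value of $u$ at the sequence of signals.

\begin{thm}\label{main}
Every private-state game is emulated by a game with two-round delay. In particular, suppose $\Delta$ is a private-state game with $0\le u\le1$, and define $\Gamma$ as above. Then the following hold.

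(a) $\Gamma$ has two-round delay, and each player is a team of at most three agents.

(b) $\Gamma$ emulates $\Delta$. Neither the form of $\Gamma$ nor the maps $\varphi_i$ and $\psi_i$ depend on $u$.

(c) If player 1 is transparent, then $\Gamma$ is a relay game. If $\Delta$ is also stationary, then $\Gamma$ is finite-state and can be computed from $\Delta$. (Proof \ref{mainp}.)
\end{thm}

\subsection{Equivalence of the three styles}

\begin{prop}\label{converse}
Every eventually monitored game is emulated by a private-state game.
\end{prop}

\begin{proof}
Use four periods for each stage $\ell$, and no chance. In the first period, player 1 privately selects a choice for each of his information sets anchored at stage $\ell$, and appends this list to his state. There are finitely many such lists. In the second period, player 2 does the same. Both signals are blank. The third and fourth periods belong to players 1 and 2. The owner of the current stage-$\ell$ node signals the next node, and the other player signals a blank. The owner's state determines the next node, because the current information set is anchored at stage $\ell$ or earlier. Terminal nodes are terminal signals. Let $u$ be the utility of the signaled play.

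Let $\varphi_i$ turn a pure strategy into the rule of always storing its choices. Conversely, consider a pure strategy in the private-state game. The list it stores at a given stage is a function of the current node. Let $\psi_i$ select, at each $H\in\HH_i$, the choice stored for $H$ when the current node is the anchor of $H$. A play can reach $H$ only through its anchor. So the two sides of [E] are the utilities of the same play. Extend the maps to all strategies by taking image measures.
\end{proof}

\begin{crly}\label{equiv}
Consider the eventually monitored games, the games with two-round delay, and the private-state games. Each member of any one of these classes is emulated by a member of any other.
\end{crly}

\begin{proof}
Two-round delay implies eventual monitoring. Now apply Proposition \ref{converse}, Theorem \ref{main}, and Lemma \ref{emul}(a).
\end{proof}

\section{Values}

\subsection{Wins and losses}

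The delay in a relay game can also be used to run a lottery.

\begin{lemma}\label{lottery}
Let $\Gamma$ be a finite-state relay game from Theorem \ref{main}(c), possibly after a rational affine change of $U$. Suppose the utilities of its finite plays lie between rationals $a<a'$. Then $\Gamma$ is emulated by a finite-state relay game whose finite plays have utility $a$ or $a'$, and whose infinite plays have the same utility as in $\Gamma$.
\end{lemma}

\begin{proof}
Choose $N$ so that each finite play has utility $a+(a'-a)c/N$ for some integer $0\le c\le N$. When $\Gamma$ would end after round $n$, let the play continue. Round $n+1$ has its usual moves, which are ignored, except that player 1 names a residue modulo $N$ in place of his question. Round $n+2$ begins with player 2 naming a residue, and then the play ends. At that move she knows that $\Gamma$ has ended, but she does not know his residue. The utility is $a'$ if the sum of the residues lies in $\{0,\dots,c-1\}$, and is $a$ otherwise.

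Let $\varphi_i$ add an independent uniform residue, and let $\psi_i$ forget the added moves. One uniform residue makes the sum uniform, so [E] holds with equality.
\end{proof}

\subsection{A game without a value}

\begin{crly}\label{novalue}
There is a finite-state relay game in which $U=\pm1$ on the finite plays, $U=0$ on the infinite plays, the lower value is $-1/20$, and the upper value is $-1/40$.
\end{crly}

\begin{proof}
Consider the following game. Chance makes player 2 weak or strong with equal probabilities, and only she is told. Then the players take turns, starting with player 1, to stop or to continue. Once someone stops, her type is published and the game ends. If she is weak, player 1 then gets $1$. If she is strong, he gets $-2$ when he stopped and $-1$ when she stopped. If nobody stops, he gets $0$. This is a stationary private-state game in which player 1 is transparent. (His stop is an ordinary signal, which forces a terminal signal in her next period.)

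Take a strategy of player 1, and let $p$ be the probability that he stops if she never does. The weak type holds him to $p$ by never stopping, and can do no better. The strong type holds him arbitrarily close to $-2p-(1-p)$ by stopping late, and can do no better. So every strategy guarantees exactly $-1/2$.

Take a strategy of player 2, and let $r$ be the probability that the strong type stops if he never does. Never stopping gives him at least $-r/2$. Stopping late gives him arbitrarily close to $(1-r-2(1-r))/2=(r-1)/2$. One of these numbers is at least $-1/4$. Conversely, let the weak type never stop, and let the strong type stop at once or never, with equal probabilities. Then he gets $-1/2$ by stopping at once, and $-1/4$ otherwise. So the upper value is $-1/4$.

Rescale the utilities to $[0,1]$ by $z\mapsto(z+2)/3$, apply Theorem \ref{main}(b,c), and replace $U$ by $(3U-2)/10$. The original utilities are now divided by $10$, and a failed block gives player 1 the utility $1$. Finally, apply Lemma \ref{lottery} with $a=-1$ and $a'=1$, and Lemma \ref{emul}(b).
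\end{proof}

\subsection{Values which cannot be computed}

A \emph{probabilistic automaton} has finitely many states, an initial state, a set of accepting states, and a rational stochastic matrix for each letter of a finite alphabet. Let $p^*$ be the supremum, over finite words, of the probability of ending in an accepting state. For each fixed $\varepsilon\in(0,1/2)$, no algorithm distinguishes the automata with $p^*>1-\varepsilon$ from those with $p^*\le\varepsilon$ (Madani, Hanks, and Condon 2003, Section 3, building on Condon and Lipton 1989).

\begin{crly}\label{undec}
Consider the finite-state win--lose relay games in which player 1 loses every infinite play. Each has a value, but no algorithm takes such a game and returns its value within $1/10$.
\end{crly}

\begin{proof}
The values exist by Theorem \ref{winlose} below. Given a probabilistic automaton, let its state be the private state of player 2, who has only one action. In each of his periods, player 1 publicly names a letter or says ``end''. After a letter, the state moves accordingly and the signal is blank. After ``end'', a terminal signal reports whether the state is accepting. Player 1 gets $1$ on acceptance and $0$ on every other play. This game is stationary, player 1 is transparent, and the value is $p^*$.

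Apply Theorem \ref{main}(b,c), divide $U$ by $4$, and apply Lemma \ref{lottery} with $a=0$ and $a'=1$. These steps are effective, and they produce a game of the stated kind with value $p^*/4$. An estimate within $1/10$ exceeds $1/8$ if $p^*>9/10$, and does not if $p^*\le1/10$.
\end{proof}

\subsection{Win--lose games}

\begin{thm}\label{winlose}
Every eventually monitored win--lose game has a value. (Proof \ref{winlosep}.)
\end{thm}

The theorem allows any Borel winning set and any failure of recall, including absentmindedness. It also limits how badly other games can behave.

\begin{crly}
Suppose $\Gamma$ is eventually monitored and $0\le U\le1$. Then
\[
\sqrt{\lo\,\Gamma}+\sqrt{1-\up\,\Gamma}\ \ge\ 1 .
\]
In particular, $\up\,\Gamma-\lo\,\Gamma\le1/2$.
\end{crly}

\begin{proof}
Take $c\in(0,1)$, and let $\gamma$ be the value of the win--lose game with winning set $\{U\ge c\}$. Then $\lo\,\Gamma\ge c\gamma$ and $1-\up\,\Gamma\ge(1-c)(1-\gamma)$. Hence
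\[
\frac{\lo\,\Gamma}{c}+\frac{1-\up\,\Gamma}{1-c}\ \ge\ 1.
\]
The infimum over $c$ gives the first statement, and $c=1/2$ gives the second.
\end{proof}

\appendix

\section{For the Translation}

Fix $\Delta$ and $\Gamma$ as in Section 3.

\subsection{Sound blocks}

Fix a pure strategy of a player with blocks, and a play consistent with it. In round $n$, her announcement and her answers to \emph{both} possible questions are determined by the strategy and rounds $1,\dots,n-2$. Collect these answers in two $2\times2$ matrices. Column $v$ of $X_n$ is the pair $(x_0,x_1)$ with which she would answer question $v$. Row $v$ of $Y_n$ is the corresponding pair $(y_0,y_1)$. Let $Y_0$ be the matrix over the trivial group. Then [C1] says that $X_n$ and $Y_{n-1}$ agree in the entry $(v^-,v)$.

Call her block in round $n$ \emph{sound} iff $X_n=Y_{n-1}$ and both possible answers satisfy [C2] and [C3]. Soundness is determined by the strategy and rounds $1,\dots,n-2$. A sound block passes. An unsound block fails for at least one of the four pairs $(v^-,v)$, or in round 1, for at least one of the two questions. Let $\theta_n$ be the sum of the four entries of $Y_n$.

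\begin{lemma}\label{sound}
(a) A sound block in round $n$ publishes $M\theta_{n-1}$, and satisfies $\theta_n-L\theta_{n-1}\in P_0+P_1$. In particular, a sound idle block has $\theta_n=\theta_{n-1}$.

(b) Suppose the player is active in period $m$, her blocks are sound through round $6m-4$, and $\theta_{6m-6}=k$. Then, for some $b$, $\rho_0$, $\kappa_0$, $\rho_1$, and $\kappa_1$,
\[
\theta_{6m-4}=(k,\,b,\,d(\rho_0,\kappa_0),\,d(\rho_1,\kappa_1)).
\]

(c) Suppose also that her blocks are sound through round $6m$. Then, for any such representation, $w=(k,b)+\rho_e$ and $(\theta_{6m},o_m)=g((k,b),\nu+\kappa_e)$.
\end{lemma}

\begin{proof}
(a) Add [C2] over the two questions, add [C3] over the two questions, and use $X_n=Y_{n-1}$. (b) Apply (a) to one idle block and to the load block. (c) By (a), $\theta_n$ is constant for $6m-4\le n\le6m-1$. So the mask block publishes $w=(k,b)+\rho_e$. The update block then gives
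\[
(\theta_{6m},o_m)=\lambda_e(w,\nu)=g(w-\rho_e,\nu+\kappa_e)=g((k,b),\nu+\kappa_e).\qedhere
\]
\end{proof}

\subsection{The map $\varphi_j$}

Take a strategy $\sigma_j$ in $\Delta$. The strategy $\varphi_j(\sigma_j)$ makes the following independent draws before play begins.
\begin{itemize}
\item A pure strategy $S_j$ in $\Delta$, drawn from $\sigma_j$.
\item A uniform question for each block of player $i$, and a uniform $\nu$ for each load block of player $i$.
\item For each block of player $j$, uniform elements $r_0$ and $r_1$ of $G$.
\item For each load block of player $j$, a uniform $\beta\in B$, and uniform pairs $(\rho_0,\kappa_0)$ and $(\rho_1,\kappa_1)$.
\end{itemize}
The questions and the $\nu$'s are played as drawn. If player $j$ is transparent, he names the signals prescribed by $S_j$.

Otherwise she defines matrices $Y_n$ recursively. Let $s_0$ and $s_1$ be the column sums of $Y_{n-1}$. Let $c_0=c_1=0$, except that in a load block
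\[
c_0=(0,\ \beta,\ d(\rho_0,\kappa_0),\ 0)\quad\text{and}\quad c_1=(0,\ b-\beta,\ 0,\ d(\rho_1,\kappa_1)).
\]
Here $b$ is the action prescribed by $S_j$, given the signals so far, when the chance draw in each of her earlier periods is taken to be $\omega=\nu+\kappa_e$. For each $v$, let row $v$ of $Y_n$ be
\[
(r_v,\ Ls_v+c_v-r_v).
\]
She announces $(Ms_0,Ms_1)$, and answers question $v$ with column $v$ of $Y_{n-1}$ and row $v$ of $Y_n$.

By induction, $Y_{n-1}$ and $Y_n$ are functions of the draws and rounds $1,\dots,n-2$. Indeed this holds for the rule of round $n$. It also holds for $b$, because the last signal before a load block is produced two rounds earlier. So each list of draws defines a pure strategy, and $\varphi_j(\sigma_j)$ is well-defined.

All her blocks are sound. By Lemma \ref{sound}, at the end of each period, $\theta_n$ is the state she would have in $\Delta$ under $S_j$ and the draws $\omega$, and her signals are the corresponding signals. Call $(\rho_e,\kappa_e)$ the \emph{hidden pair} of a load block.

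\subsection{The map $\psi_i$}

First, define a \emph{fabricated block with value} $\pi\in Q$ for player $j$. It uses fresh independent draws.
\begin{itemize}
\item[{[F1]}] Draw $q_0$ uniformly from $Q$, and put $q_1=\pi-q_0$.
\item[{[F2]}] Given the question $v$, draw $s$ uniformly from $M^{-1}(q_v)$. Define $(x_0,x_1)$ by $x_{v^-}=y_v^-$ and $x_0+x_1=s$. (In round 1 both entries are zero.)
\item[{[F3]}] Put $c=0$, except that in a load block, $c$ is the element of $P_v$ built from a uniform $\beta$ and the key of a uniform pair $(\rho,\kappa)$. Draw $r$ uniformly from $G$, and put $(y_0,y_1)=(r,\ Ls+c-r)$.
\end{itemize}

Now take a pure strategy $S_i'$ in $\Gamma$. Under $\psi_i(S_i')$, player $i$ plays $\Delta$ while privately generating a fictitious play of $\Gamma$. Her own fictitious moves follow $S_i'$. The rest is as follows.
\begin{itemize}
\item Player $j$'s questions are independent and uniform.
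\item Player $j$'s blocks are fabricated. The value $\pi$ is $0$ in idle and load blocks, is independent and uniform in mask blocks, and is the period's actual signal from $\Delta$ in update blocks. A transparent player $j$ names the actual signal.
\item After a load block of her own, she writes $\theta_{6m-4}$ as in Lemma \ref{sound}(b), selecting a representation by a fixed convention. She plays $b$ in $\Delta$, observes $\omega$, and lets player $j$ name $\nu=\omega-\kappa_e$. A transparent player $i$ instead plays in $\Delta$ the signal named by $S_i'$.
\end{itemize}
Just before the first round in which her own block would be unsound, she abandons the fictitious play and uses fixed actions thereafter. Each actual signal of player $j$ is observed before player $i$ next has to act, so this procedure is a strategy in $\Delta$. It does not depend on $\sigma_j$ or $u$. For a general strategy $\sigma_i'$, let $\psi_i(\sigma_i')$ first draw $S_i'$ from $\sigma_i'$.

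\subsection{Comparison}

Fix $S_i'$ and $\sigma_j$. In the \emph{real experiment}, $S_i'$ meets $\varphi_j(\sigma_j)$ in $\Gamma$. In the \emph{fictitious experiment}, $\psi_i(S_i')$ meets $\sigma_j$ in $\Delta$. In both, \emph{cut} the play of $\Gamma$ just before the first round in which player $i$'s block is unsound, if there is such a round. If player $i$ has no blocks, there is no cut.

\begin{lemma}\label{hide}
(a) The play of $\Gamma$, up to the cut, has the same distribution in the two experiments. (b) If the fictitious play is not cut, then no block in it fails, and its signals are the actual signals in $\Delta$.
\end{lemma}

\begin{proof}
(b) Fabricated blocks pass by construction, and sound blocks pass. Player $j$'s signals are the actual ones by construction. For player $i$, note $\nu+\kappa_e=\omega$. So Lemma \ref{sound} and induction on $m$ show that $\theta_{6m}$ is her actual state, and that her signals are the actual ones. If she is transparent, this is immediate.

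(a) The real experiment will be changed into the fictitious one without changing the distribution. Claims 1 and 2 are needed only if player $j$ has blocks.

\claim{1}{Consider player $j$'s block in round $n$ of the real experiment. Condition on the play before this block, on $S_j$, and on her earlier hidden pairs. Then the block is distributed as a fabricated block with value $M\theta_{n-1}$. If it is a load block, its hidden pair is uniform and independent of its moves.}

The conditioning determines her states and actions in $\Delta$. It also determines both keys of each earlier load block, since one comes from the hidden pair, and the other appears in $y_0+y_1-L(x_0+x_1)$. So it determines $\theta_{n-1}$.

Suppose $n\ge2$. Then $s_0=r_0+r_1$, where $r_0$ and $r_1$ are the draws for round $n-1$. The question $v^-$ was asked before either draw had affected a move. Since then, only $r_{v^-}$ has affected a move. So $r_{1-v^-}$ is uniform and independent of the conditioning and of $r_{v^-}$. Hence $s_0$ is conditionally uniform on $G^-$. This also holds for $n=1$, where $G^-$ is trivial. Further, $s_1=\theta_{n-1}-s_0$.

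Since $M$ is a surjective homomorphism, the announcement $(Ms_0,Ms_1)$ is distributed as in [F1] with $\pi=M\theta_{n-1}$. Given the announcement, $s_0$ is uniform on $M^{-1}(q_0)$, and $s_1$ is uniform on $M^{-1}(q_1)$. The question $v$ is a function of the play so far, because $S_i'$ is pure. So $s_v$ is uniform on $M^{-1}(q_v)$. Column $v$ of $Y_{n-1}$ has sum $s_v$, and has the entry $y_v^-$ in row $v^-$. This is [F2].

The draws for round $n$ are independent of everything considered so far. So $r_v$ is uniform. In a load block, the $B$-component of $c_v$ is $\beta$ or $b-\beta$, and either is uniform whatever $b$ is. Also $(\rho_v,\kappa_v)$ and $(\rho_{1-v},\kappa_{1-v})$ are independent and uniform, and only the first enters the answer. This gives [F3] and the last sentence of the claim.

\claim{2}{The distribution is unchanged if player $j$'s blocks are fabricated, with independent uniform values in the mask blocks, and with the signals generated by $S_j$ and independent uniform draws $\omega$ in the update blocks.}

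Every move outside her blocks is a function of the preceding play, of $S_j$, and of a fresh independent draw. So by Claim 1, her blocks may be replaced, one after another, by fabricated blocks with values $M\theta_{n-1}$, with each hidden pair drawn separately. By Lemma \ref{sound}(c), a hidden pair $(\rho,\kappa)$ then affects the experiment only through
\[
w=(k,b)+\rho\quad\text{and}\quad\omega=\nu+\kappa.
\]
It has no effect before the mask block. By that time $k$, $b$, and $\nu$ have been determined. So $(w,\omega)$ is uniform on $(K\times B)\times\Omega$, and is independent of $S_j$, of her earlier draws $\omega$, and of the play before the mask block. The mask block has value $w$. The update block has as its value the second component of $g((k,b),\omega)$.

\claim{3}{Before the cut, the distribution is unchanged if each $\nu$ named by player $j$ is replaced by $\omega-\kappa_e$, where $\omega$ is an independent uniform draw and $\kappa_e$ comes from player $i$'s load block.}

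This $\kappa_e$ is a function of $S_i'$ and the preceding play. So $\omega-\kappa_e$ is uniform and independent of the past, as $\nu$ was.

\topic{Conclusion} After the replacements in Claims 2 and 3, player $j$ follows $\sigma_j$ in $\Delta$, all draws $\omega$ are independent and uniform, and the moves of $\Gamma$ are generated exactly as under $\psi_i(S_i')$. This is the fictitious experiment. So the distributions agree on every finite initial segment, and hence agree.
\end{proof}

\begin{lemma}\label{bind}
Let $E$ be the event that the real play is cut. Then $\mathbb E[U_i\,1_E]\le0$.
\end{lemma}

\begin{proof}
Assume player $i$ has blocks, since otherwise $E$ is empty. Let $E_n$ be the event that the cut comes just before round $n$. Condition on all the draws of $\varphi_j(\sigma_j)$ except the questions for player $i$'s blocks in rounds $n-1$ and $n$. These draws determine rounds $1,\dots,n-2$. So they determine which of her blocks through round $n$ would be sound, and they determine her answers to both questions in rounds $n-1$ and $n$.

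Suppose her blocks are sound through round $n-1$. Then no block fails by that round, whatever the questions are. Any signal of round $n-1$ is either published at [B1] or named by a transparent player $j$. In both cases the conditioning determines it. So the conditioning determines whether round $n$ is played, and hence whether $E_n$ occurs.

On $E_n$, the excepted questions are still independent and uniform. So her block in round $n$ fails with conditional probability at least $1/4$. Player $j$'s blocks never fail. So player $i$ gets $-3$ if her block fails, and at most $1$ in any case. Her conditional expected utility is therefore at most $\frac14(-3)+\frac34=0$. Sum over $n$.
\end{proof}

\begin{npf}[for Theorem \ref{main}]\label{mainp}
(a) The number of moves in a round depends only on the round number. Each information set lies within one round $n$, and reveals rounds $1,\dots,n-2$. So $\Gamma$ has two-round delay. Give a player's moves [B1] and [B3] to one agent in the odd rounds and to another in the even rounds. Each of these agents observes her own earlier rounds in full, and so has perfect recall. Give the remaining moves to a third agent, who has perfect information.

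(b) Fix $S_i'$ and $\sigma_j$. By Lemma \ref{hide}, the uncut plays contribute the same amount to player $i$'s expected utility in the two experiments. The cut plays contribute at most $0$ in the real experiment by Lemma \ref{bind}. They contribute at least $0$ in the fictitious experiment, since $0\le u\le1$. This proves [E] for pure $S_i'$, and integration over $S_i'$ proves it in general. The function $u$ was not used in defining the form or the maps.

(c) If player 1 is transparent, he has no blocks, and so always has perfect information. Player 2 moves only at [B1] and [B3], and her block opens the round. So she observes exactly the earlier moves outside round $n-1$. If $\Delta$ is also stationary, the groups repeat every twelve rounds after the first twelve. The rule, the tests [C1]--[C3], and the signal of a round are then determined by its place in this cycle, by its own moves, and by the moves of the preceding four rounds. A finite automaton can store these data, and it can be computed from $\Delta$. An infinite play has no failed block and no terminal signal, so all infinite plays have the same utility.

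The theorem's first sentence follows from (a) and (b) by an affine change of utilities. \hfill$\Box$
\end{npf}

\section{For Win--Lose Games}

Two known results are used.

\begin{prop}\label{martin}
Consider a two-player win--lose game with perfect information and chance moves on a finitely branching tree. If player 1's winning set is Borel, then the game has a value, and this value is the supremum of the values obtained by replacing the winning set with a compact subset of it. (Martin 1998; Maitra and Sudderth 1998; see Shmaya 2011, Proposition A.1.)
\end{prop}

\begin{prop}\label{fan}
Let $X$ be a compact convex set, let $Y$ be a convex set, and let $f{:}\,X\times Y\to\mathbb R$ be affine in each argument and upper semicontinuous in the first. Then $\sup_X\inf_Yf=\inf_Y\sup_Xf$. (Fan 1953, Theorem 2.)
\end{prop}

\begin{npf}[for Theorem \ref{winlose}]\label{winlosep}
Let $W\subseteq\ZZ$ be player 1's winning set, and fix $\eta>0$. The argument is that of Shmaya 2011, with behavior strategies replaced by the protocols defined next.

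For a node $t$, let $A_i(t)$ be the product of the sets $F(H)$ over the $H\in\HH_i$ anchored at $t$. It is finite by assumption, and $\Ss_i=\prod_tA_i(t)$. Let $A_i[t]$ be the product of the sets $A_i(t')$ over the strict predecessors $t'$ of $t$. Each information set met on the way to $t$ is anchored at a strict predecessor of $t$. So whether a pure strategy agrees with the path to $t$ depends only on its projection to $A_i[t]$. Let $\pi_i(t)$ be the probability of this agreement. The play reaches $t$ with probability $\pi_1(t)\pi_2(t)$.

A \emph{protocol} of player $i$ specifies, for each node $t$, a probability kernel $p_i^t$ from $A_i[t]$ to $A_i(t)$. A protocol defines a strategy: draw the coordinates stage by stage, with the draws at one stage conditionally independent. Conversely, the conditional probabilities of any strategy define a protocol. This protocol has the same marginal on each $A_i[t]$, and hence the same function $\pi_i$.

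For each $i$ and $t$, fix a finite \emph{grid} of kernels such that every kernel is within $\eta2^{-|t|-1}$ of some grid kernel, in total variation and at every argument. A \emph{grid protocol} uses only grid kernels.

\claim{1}{For each strategy $\sigma_j$ there is a grid protocol $p_j$ such that, against any protocol of player $i$, the two distributions of plays are within $\eta$ in total variation.}

Replace $\sigma_j$ by its protocol, and round each kernel to the grid. Under two protocols, the play can be generated by drawing the coordinates in $A_1(t)$ and $A_2(t)$ only when $t$ is reached. Couple these draws before and after rounding. The first disagreement occurs at stage $\ell$ with probability at most $\eta2^{-\ell-1}$. Sum over $\ell$.

\smallskip
Now define an auxiliary game with perfect information and chance moves. At a decision node $t$, player 1 announces a grid kernel $p_1^t$, and then player 2 announces a grid kernel $p_2^t$. Then chance moves to each immediate successor $t'$ with probability
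\[
\frac{\pi_1(t')\pi_2(t')}{\pi_1(t)\pi_2(t)}.
\]
These ratios depend only on the kernels announced along the path so far, and they sum to one. (If the denominator is zero, chance moves arbitrarily.) Player 1 wins iff the resulting play of the original tree is in $W$. By Proposition \ref{martin}, the auxiliary game has a value $\gamma$.

\claim{2}{The lower value of the original game is at least $\gamma-2\eta$.}

By Proposition \ref{martin}, the auxiliary winning set has a compact subset whose value exceeds $\gamma-\eta$. Forgetting the announcements is continuous, so the image of this subset is a compact set $W_0\subseteq W$.

Take any $\sigma_2$, and let $p_2$ be the grid protocol from Claim 1. Announcing $p_2^t$ at each $t$ is a pure auxiliary strategy. So player 1 has a pure auxiliary reply under which $W_0$ has probability greater than $\gamma-\eta$. Against this particular strategy, his announcement at $t$ is a function of $t$ alone. So his announcements form a protocol $p_1$. The ratios above telescope, so $(p_1,p_2)$ induces the same distribution of plays in the original game as in the auxiliary game. By Claim 1, $(p_1,\sigma_2)$ gives $W_0$ a probability greater than $\gamma-2\eta$.

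Thus the game with winning set $W_0$ has upper value at least $\gamma-2\eta$. Since $W_0$ is closed, its probability is upper semicontinuous on $\Sigma_1$, which is weak$^*$ compact. So by Proposition \ref{fan}, that game has lower value at least $\gamma-2\eta$. Finally, $W_0\subseteq W$.

\topic{Conclusion} The same argument applies to player 2 and the complement of $W$, in the same auxiliary game. It shows that the upper value of the original game is at most $\gamma+2\eta$. So the upper and lower values differ by at most $4\eta$, and $\eta$ was arbitrary. \hfill$\Box$
\end{npf}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Arieli, I., and Y. J. Levy (2015): ``Determinacy of games with stochastic eventual perfect monitoring,'' \emph{Games and Economic Behavior}, 91, 166--185.
\item Aumann, Y., and Y. Lindell (2010): ``Security against covert adversaries: efficient protocols for realistic adversaries,'' \emph{Journal of Cryptology}, 23, 281--343.
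\item Ben-Or, M., S. Goldwasser, J. Kilian, and A. Wigderson (1988): ``Multi-prover interactive proofs: how to remove intractability assumptions,'' \emph{Proceedings of STOC}, 113--131.
\item Berwanger, D., and M. van den Bogaard (2015): ``Games with delays. A Frankenstein approach,'' arXiv:1506.03885.
\item Carminati, L., B. H. Zhang, F. Cacciamani, J. Li, G. Farina, N. Gatti, and T. Sandholm (2026): ``Efficient representations for team and imperfect-recall equilibrium computation,'' arXiv:2605.01841.
\item Condon, A., and R. J. Lipton (1989): ``On the complexity of space bounded interactive proofs,'' \emph{Proceedings of FOCS}, 462--467.
\item Fan, K. (1953): ``Minimax theorems,'' \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.
\item Fehr, S., and M. Fillinger (2016): ``On the composition of two-prover commitments, and applications to multi-round relativistic commitments,'' \emph{Proceedings of EUROCRYPT}.
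\item Gimbert, H., J. Renault, S. Sorin, X. Venel, and W. Zielonka (2016): ``On values of repeated games with signals,'' \emph{Annals of Applied Probability}, 26, 402--424.
\item Ishai, Y., E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky (2013): ``On the power of correlated randomness in secure computation,'' \emph{Proceedings of TCC}, 600--620.
\item Ishai, Y., E. Kushilevitz, R. Ostrovsky, and A. Sahai (2007): ``Zero-knowledge from secure multiparty computation,'' \emph{Proceedings of STOC}, 21--30.
\item Kent, A. (1999): ``Unconditionally secure bit commitment,'' \emph{Physical Review Letters}, 83, 1447--1450.
\item Lunghi, T., J. Kaniewski, F. Bussi\`eres, R. Houlmann, M. Tomamichel, S. Wehner, and H. Zbinden (2015): ``Practical relativistic bit commitment,'' \emph{Physical Review Letters}, 115, 030502.
\item Madani, O., S. Hanks, and A. Condon (2003): ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artificial Intelligence}, 147, 5--34.
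\item Maitra, A., and W. Sudderth (1998): ``Finitely additive stochastic games with Borel measurable payoffs,'' \emph{International Journal of Game Theory}, 27, 257--267.
\item Martin, D. A. (1975): ``Borel determinacy,'' \emph{Annals of Mathematics}, 102, 363--371.
\item Martin, D. A. (1998): ``The determinacy of Blackwell games,'' \emph{Journal of Symbolic Logic}, 63, 1565--1581.
\item Nayyar, A., A. Mahajan, and D. Teneketzis (2013): ``Decentralized stochastic control with partial history sharing: a common information approach,'' \emph{IEEE Transactions on Automatic Control}, 58, 1644--1658.
\item Ostrovsky, R., and M. Yung (1991): ``How to withstand mobile virus attacks,'' \emph{Proceedings of PODC}, 51--59.
\item Peterson, G. L., and J. H. Reif (1979): ``Multiple-person alternation,'' \emph{Proceedings of FOCS}, 348--363.
\item Rosenberg, D., and N. Vieille (2000): ``The maxmin of recursive games with incomplete information on one side,'' \emph{Mathematics of Operations Research}, 25, 23--35.
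\item Shmaya, E. (2011): ``The determinacy of infinite games with eventual perfect monitoring,'' \emph{Proceedings of the American Mathematical Society}, 139, 3665--3678. Results are numbered as in arXiv:0902.2254.
\item Sorin, S. (1984): ``\,`Big Match' with lack of information on one side (Part I),'' \emph{International Journal of Game Theory}, 13, 201--255.
\item Streufert, P. A. (2020): ``The category of node-and-choice extensive-form games,'' arXiv:2004.11196.
\item Varaiya, P., and J. Walrand (1978): ``On delayed sharing patterns,'' \emph{IEEE Transactions on Automatic Control}, 23, 443--445.
\item Witsenhausen, H. S. (1971): ``Separation of estimation and control for discrete time systems,'' \emph{Proceedings of the IEEE}, 59, 1557--1566.
\end{list}}

\end{document}
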